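# Towards a Simpler Analysis of Bootstrapped Empirical Likelihood Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Under distribution shift, a training sample can be reweighted by empirical likelihood so that its feature mean matches that of unlabelled test data. The ATDU method of Tian, Sha, Wu, He and Cui repeats this step on bootstrap resamples and minimizes a quantile of the resulting losses. Their main theorem bounds the distance from this quantile to the reweighted loss of the full sample, and its proof studies the Lagrange multipliers. We give a short proof that uses no multipliers. Two one-variable derivatives yield a sum-of-squares identity for the weights, and the Cauchy–Schwarz and Markov inequalities turn it into the required bounds. The argument recovers the theorem with its stated constants. It also improves the rate in the resample size $S$ from $S^{-1/4}\sqrt{\log S}$ to $S^{-1/2}$, for every $S$ and with no dependence on the covariance, radius or dimension of the features.

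## 1 Introduction

Reweighting is a common response to a mismatch between training and test data, and the bootstrap is a common measure of sampling uncertainty. ATDU [Tian et al.] combines them. It draws $B$ resamples of size $S$ from $I$ training points, reweights each by empirical likelihood [Owen, 2001], and trains on a quantile of the weighted losses $L_1,\dots,L_B$. Its central guarantee [Tian et al., Theorem 4.2] places this quantile near the loss $L_*$ obtained by reweighting without resampling.

The difficulty is that each resample has its own weights, defined through an optimization problem. The original proof expresses them through a Lagrange multiplier. It then bounds the multiplier, the curvature of the dual objective and the fluctuation of that objective, and converts the result back to weights.

We compare the weights directly. Let $w_i$ be the weight of point $i$ in the full sample, $v_i$ its total weight in a resample, and $r_i$ the number of times it is drawn divided by the expected number. If every point is drawn, then

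$$\sum_{i=1}^I\frac{(v_i-\sqrt{r_i}\,w_i)^2}{v_iw_i}=\sum_{i=1}^I(\sqrt{r_i}-1)^2. \tag{1}$$

The right side does not involve the features, so the remaining work is to compute a binomial variance.

The paper makes three contributions.

1. We derive all three assertions of [Tian et al., Theorem 4.2], using none of the auxiliary results of that paper.
2. The same proof gives finite-sample bounds that are uniform over models and have the optimal order in $S$ for the weight error.
3. We make the original requirement that $S$ be large explicit, and show that our condition is necessary up to a factor depending only on the confidence level.

For completeness, we also give a direct proof of the adaptation bound [Tian et al., Theorem 4.3].

## 2 Related Work

### 2.1 Empirical Likelihood

Empirical likelihood is usually analyzed through its dual [Qin and Lawless, 1994, Owen, 2001]. For fixed data, this theory suggests an alternative to the proof of Tian et al. One derives the multiplier equation, checks that its Jacobian is invertible, localizes the resampled solution, and applies the implicit function theorem or the delta method [van der Vaart, 1998]. This gives an $O_p(S^{-1/2})$ error, based on an estimate in an unspecified, data-dependent neighborhood. Grendár and Špitalský [2014] study the primal problem as a multinomial likelihood under convex constraints, including convergence under perturbed frequencies and the complications caused by zero counts. We use the same multinomial viewpoint.

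### 2.2 Likelihood Maximization over Convex Sets

Our first-order conditions are classical. They express the competitive optimality, or numéraire property, of log-optimal portfolios [Bell and Cover, 1980], whose qualitative stability is studied by Kardaras [2008]. Adding the optimality conditions of two problems is a standard device in perturbation analysis [Bonnans and Shapiro, 2000].

The closest ideas are those of van de Geer [1993] and Patilea [2001], who use convexity of the model to obtain Hellinger-type bounds for maximum likelihood, the latter under misspecification. Barber and Samworth [2020] prove Hellinger continuity of the log-concave projection. Equation (1) is an elementary identity in this tradition. We have not seen it used for resampled weights.

### 2.3 Comparison of Proofs

Table 1 lists what each route needs in order to control the weights.

**Table 1: Ingredients of the three arguments.**

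| | Tian et al. | Delta method | This paper |
|---|---|---|---|
| Localization | Bound on the multiplier | Consistency | None |
| Second-order analysis | Strong concavity | Invertible Jacobian | None |
| Probability | Normal approximation of the dual objective | Multivariate limit theorem | Markov's inequality |
| Range of $S$ | Large | Large | All |
| Rate | $S^{-1/4}\sqrt{\log S}$ | $S^{-1/2}$ | $S^{-1/2}$ |

## 3 Method

**Settings.** Fix training data $(X_i,Y_i)_{i=1}^I$ and the mean $\tilde\mu$ of the test features. All probabilities refer to resampling. For a model $f_\theta$, write $l_i=l(Y_i,f_\theta(X_i))$. Define

$$K=\Big\{x\in(0,\infty)^I:\ \sum_i x_i=1,\ \sum_i x_iX_i=\tilde\mu\Big\}.$$

The full-sample weights and loss are

$$w=\arg\max_{x\in K}\sum_i\log x_i,\qquad L_*=\sum_iw_il_i.$$

We take $K\neq\emptyset$, as is necessary for $L_*$ to be defined. The maximizer exists and is unique because the objective is strictly concave with compact superlevel sets in $K$.

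A resample consists of independent uniform indices $Z(1),\dots,Z(S)\in\{1,\dots,I\}$. Its weights solve

$$\max\sum_{s=1}^S\log\omega_s\quad\text{subject to}\quad\omega_s>0,\quad\sum_s\omega_s=1,\quad\sum_s\omega_sX_{Z(s)}=\tilde\mu. \tag{2}$$

Problem (2) can be infeasible when some points are missed. In that case we allow any fixed rule that returns nonnegative weights of total at most one. Our bounds do not depend on the rule.

The loss of resample $b$ is $L_b=\sum_s\omega_sl_{Z(s)}$, where we suppress $b$ in $Z$ and $\omega$. The $B$ resamples are independent, and $L_{(k)}$ is the $k$-th smallest of their losses.

**Grouping repeated points.** Let $N_i$ count the draws of index $i$, and set

$$r_i=\frac{IN_i}{S},\qquad v_i=\sum_{s:Z(s)=i}\omega_s,\qquad D=\Big(\sum_i(r_i-1)^2\Big)^{1/2}.$$

Then $\sum_ir_i=I$ and $L_b=\sum_iv_il_i$. The decomposition in [Tian et al., Equation (4)] becomes

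$$L_b=L_*+\underbrace{\sum_i(r_i-1)w_il_i}_{\text{Term II (resample error)}}+\underbrace{\sum_i(v_i-r_iw_i)l_i}_{\text{Term III (weight error)}}. \tag{3}$$

## 4 Theory

### 4.1 Stability of the Weights and the Quantile Loss

The error bounds rest on one deterministic estimate.

**Proposition 4.1.** Every resample satisfies

$$\sum_i|v_i-w_i|\le2D\qquad\text{and}\qquad\sum_i|v_i-r_iw_i|\le3D.$$

Write $q_p$ for the $p$-quantile of the standard normal distribution, and let $\sigma^2=I^{-1}\sum_i(Iw_il_i-L_*)^2$.

**Theorem 4.2.** Suppose $|l_i|\le R_l$ for all $i$ and $0<\alpha\le1/2$. Put $\varepsilon_S=IR_l/\sqrt{\alpha S}$.

(i) As $S\to\infty$, we have $\sqrt S\cdot\text{Term II}\xrightarrow{d}\mathcal N(0,\sigma^2)$.

(ii) For every $S\ge1$, with probability greater than $1-\alpha$,

$$|L_b-L_*|\le2\varepsilon_S\qquad\text{and}\qquad|\text{Term III}|\le3\varepsilon_S.$$

(iii) For every $S\ge1$, almost surely, for all sufficiently large $B$,

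$$|L_{(\lceil(1-\alpha)B\rceil)}-L_*|\le2\varepsilon_S.$$

(iv) (The bounds of Tian et al.) Let $\mu$ be the mean of the training features and $\delta=\|\mu-\tilde\mu\|$. Suppose that $\|X_i-\mu\|\le R_x$ for all $i$, and that the empirical covariance matrix has least eigenvalue $\nu>0$. Define

$$C=\frac{(R_x+\delta)\{\nu+\delta(R_x+\delta)\}}{\sqrt\nu},\qquad\Delta_S(\beta)=IR_l\,C\sqrt{\frac{2q_{1-\beta}\log S}{\sqrt S}}.$$

Let $S$ be large enough that

$$C^2\sqrt S\log S\ge\frac{9}{2\alpha}. \tag{4}$$

Then, with probability at least $1-\alpha$,

$$|\text{Term III}|\le\Delta_S(\alpha/4)\lesssim\frac{\log S}{S^{1/4}},$$

and almost surely, for all sufficiently large $B$,

$$|L_{(\lceil(1-\alpha)B\rceil)}-L_*|\le\frac{q_{1-\alpha/4}\,\sigma}{\sqrt S}+\Delta_S(\alpha/8).$$

**Remark 4.1.**

1. Parts (i) and (iv) together are [Tian et al., Theorem 4.2]. In that paper the restriction to large $S$ appears in the proof, without a threshold. Section 5.1 shows that the restriction cannot be dropped from (iv).

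2. The events used to prove (ii) and (iii) depend only on the counts $N_i$. These bounds therefore hold simultaneously for all models with losses bounded by $R_l$, including a model trained on the same resamples.

### 4.2 The Adaptation Bound

Let domain $\eta$ have feature distribution $P_\eta$ and labelling function $U_\eta$, and let $T$ denote the test domain. Set $L(\theta,\eta)=\mathbb E_{P_\eta}|f_\theta-U_\eta|$ and

$$d(\eta)=\mathrm{TV}(P_\eta,P_T)+\min\big\{\mathbb E_{P_\eta}|U_\eta-U_T|,\ \mathbb E_{P_T}|U_\eta-U_T|\big\},$$

where $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Given a distribution over domains, let $\mathrm{VaR}^\alpha$ be the $\alpha$-quantile of $L(\theta,\eta)$, for any $\alpha\in(0,1)$.

**Theorem 4.3.** Suppose that $f_\theta$ and the labelling functions take values in $[0,1]$. Then

(i) $L(\theta,T)\le L(\theta,\eta)+d(\eta)$ for every $\eta$;

(ii) $L(\theta,T)\le\mathrm{VaR}^\alpha+\inf\{d(\eta):L(\theta,\eta)\le\mathrm{VaR}^\alpha\}$.

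**Remark 4.2.** This is [Tian et al., Theorem 4.3], and part (i) is essentially due to Ben-David et al. [2010]. Tian et al. inherit the range condition on $f_\theta$ from the result of Zhao et al. [2019] that they invoke. Their proof normalizes total variation to be twice ours, so their form of the bounds follows as well.

## 5 Examples

Two datasets with $I=2$ can be solved exactly. The first tests the sharpness of Theorem 4.2. The second explains why we avoid the original auxiliary results.

### 5.1 The Rate and the Threshold

Take $X_1=a$ and $X_2=-a$ with $a>0$, together with $\tilde\mu=0$ and $(l_1,l_2)=(1,0)$. With $R_x=a$ and $R_l=1$, we have $C=a^2$.

Both points are drawn with probability $1-2^{1-S}$. On this event the constraints force $v=w=(1/2,1/2)$, so $\text{Term III}=1/2-N_1/S$ whatever the value of $a$. Hence

$$\sqrt S\cdot\text{Term III}\xrightarrow{d}\mathcal N(0,1/4),$$

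and the order $S^{-1/2}$ for the weight error is optimal. We make no such claim for the dependence on $I$ or $\alpha$.

Now let $a$ depend on $S$ so that $C^2\sqrt S\log S$ equals a constant $c$. Then $\sqrt S\,\Delta_S(\alpha/4)=2\sqrt{2cq_{1-\alpha/4}}$, and

$$\Pr\big(|\text{Term III}|\le\Delta_S(\alpha/4)\big)\longrightarrow\Pr\Big(|\mathcal N(0,1)|\le4\sqrt{2cq_{1-\alpha/4}}\Big).$$

The limit is below $1-\alpha$ when $c$ is small in terms of $\alpha$. Thus the right side of (4) cannot be replaced by an arbitrarily small constant.

### 5.2 The Size of the Multiplier

Take $X_1=1$, $X_2=-1$ and $\tilde\mu=0.9$, so that $\nu=R_x=1$ and $\delta=0.9$. The constraints force $w=(0.95,0.05)$. In the representation $w_i=1/[I\{1+\lambda(X_i-\tilde\mu)\}]$, the multiplier is $\lambda=-90/19$.

Lemma B.1 of Tian et al. asserts $|\lambda|\le\delta/\nu=0.9$, and their Proposition 4.1 asserts $w_i\ge1/5.42$. Both fail here. The original proof of their main theorem uses this multiplier bound, and our argument shows that the theorem holds without it.

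## 6 Conclusion

After repeated points are grouped, the full sample and any resample containing every point maximize two weighted log-likelihoods over the same set. Differentiating along the line through the two maximizers bounds their distance in terms of the resampling counts alone. This proves the main guarantee for ATDU, with a faster rate and fewer assumptions.

## References

R. F. Barber and R. J. Samworth. Local continuity of log-concave projection, with applications to estimation under model misspecification. arXiv:2002.06117, 2020.

R. M. Bell and T. M. Cover. Competitive optimality of logarithmic investment. *Mathematics of Operations Research*, 5(2):161–166, 1980.

S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

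M. Grendár and V. Špitalský. Multinomial and empirical likelihood under convex constraints: directions of recession, Fenchel duality, perturbations. arXiv:1408.5621, 2014.

C. Kardaras. The continuous behavior of the numéraire portfolio under small changes in information structure, probabilistic views and investment constraints. arXiv:0804.2912, 2008.

A. B. Owen. *Empirical Likelihood*. Chapman and Hall/CRC, 2001.

V. Patilea. Convex models, MLE and misspecification. *Annals of Statistics*, 29(1):94–123, 2001.

J. Qin and J. Lawless. Empirical likelihood and general estimating equations. *Annals of Statistics*, 22(1):300–325, 1994.

P. Tian, H. Sha, J. Wu, Y. He, and P. Cui. Towards better generalization on test data with distributional uncertainty. Manuscript.

S. van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Annals of Statistics*, 21(1):14–44, 1993.

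A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

H. Zhao, R. Tachet des Combes, K. Zhang, and G. J. Gordon. On learning invariant representations for domain adaptation. In *International Conference on Machine Learning*, pages 7523–7532, 2019.

# Supplementary Material

Sections A.1 and A.2 contain the complete proof of the main theorem. Section A.3 proves the adaptation bound.

## A Proofs of the Results

### A.1 Proof of Proposition 4.1

*Proof.* Since $\sum_iw_i|r_i-1|\le\max_i|r_i-1|\le D$, the second inequality follows from the first. If some $r_i=0$, then $D\ge1$ and $\sum_i|v_i-w_i|\le2\le2D$. We may therefore assume that every $r_i>0$.

Each $x\in K$ then gives a feasible point of (2), with weight $x_i/N_i$ on each copy of $i$. By strict concavity of the logarithm, the optimum of (2) gives copies equal weights. Hence $v$ maximizes $\sum_iN_i\log(x_i/N_i)$ over $K$, or equivalently $\sum_ir_i\log x_i$.

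The point $x(t)=w+t(v-w)$ lies in $K$ for $t$ in an open interval containing $[0,1]$. So $\sum_i\log x_i(t)$ has derivative zero at $t=0$, and $\sum_ir_i\log x_i(t)$ has derivative zero at $t=1$. That is,

$$\sum_i\frac{v_i}{w_i}=I,\qquad\sum_i\frac{r_iw_i}{v_i}=\sum_ir_i.$$

Adding these equations and subtracting $2\sum_i\sqrt{r_i}$ completes a square on each side and gives (1):

$$\sum_i\frac{(v_i-\sqrt{r_i}\,w_i)^2}{v_iw_i}=\sum_i(\sqrt{r_i}-1)^2.$$

Since $|\sqrt{r_i}-1|\le|r_i-1|$, the right side is at most $D^2$. By the Cauchy–Schwarz inequality and $\sum_iv_iw_i\le1$,

$$\sum_i|v_i-w_i|\le\sum_i|v_i-\sqrt{r_i}\,w_i|+\sum_iw_i|\sqrt{r_i}-1|\le D\Big(\sum_iv_iw_i\Big)^{1/2}+D\le2D.\qquad\square$$

### A.2 Proof of Theorem 4.2

*Proof.* (i) Term II is the average of the $S$ independent, identically distributed variables $Iw_{Z(s)}l_{Z(s)}-L_*$. They have mean zero and variance $\sigma^2$, so the central limit theorem applies. If $\sigma=0$, Term II is identically zero.

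(ii) Each $N_i$ is binomial with parameters $S$ and $1/I$, so $\mathbb ED^2=I(I-1)/S$. Call a resample *bad* if $D\ge I/\sqrt{\alpha S}$. Markov's inequality gives

$$\Pr(\text{bad})\le\alpha\,\frac{I-1}{I}<\alpha.$$

For every other resample, (3) and Proposition 4.1 give $|L_b-L_*|\le2R_lD\le2\varepsilon_S$ and $|\text{Term III}|\le3R_lD\le3\varepsilon_S$.

(iii) By the strong law of large numbers, almost surely fewer than $\alpha B$ resamples are bad for all large $B$. Let $k=\lceil(1-\alpha)B\rceil$. If $L_{(k)}<L_*-2\varepsilon_S$, then at least $k\ge\alpha B$ resamples are bad. If $L_{(k)}>L_*+2\varepsilon_S$, then at least $B-k+1>\alpha B$ are bad. Both cases are therefore excluded for large $B$.

(iv) We have $q_{1-\alpha/8}\ge q_{1-\alpha/4}\ge q_{7/8}>1$. Condition (4) thus gives

$$\Delta_S(\alpha/8)\ge\Delta_S(\alpha/4)\ge\frac{IR_l}{\sqrt S}\sqrt{2C^2\sqrt S\log S}\ge3\varepsilon_S,$$

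and the two bounds follow from (ii) and (iii). $\square$

### A.3 Proof of Theorem 4.3

*Proof.* Let $m$ be the measure whose density with respect to $P_\eta+P_T$ is the minimum of the densities of $P_\eta$ and $P_T$. Then $m\le P_\eta$, $m\le P_T$, and $P_T-m$ has mass $\mathrm{TV}(P_\eta,P_T)$. Since $|f_\theta-U_T|\le1$, the triangle inequality gives

$$L(\theta,T)\le\mathrm{TV}(P_\eta,P_T)+\int|f_\theta-U_\eta|\,dm+\int|U_\eta-U_T|\,dm\le L(\theta,\eta)+d(\eta).$$

This is (i). Taking the infimum over all $\eta$ with $L(\theta,\eta)\le\mathrm{VaR}^\alpha$ gives (ii). $\square$
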